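# Minimum-Degree $k$-Node-Connected Networks: The Additive Approximation Threshold Is $2^{\Theta(k)}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the design of low-degree networks that survive node failures. We are given a graph, an integer $k\ge2$ and a bound $d(v)$ for every node, and we assume that some $k$-node-connected spanning subgraph obeys these bounds. Previous algorithms for general graphs exceed the bounds by a multiplicative factor. We give a polynomial-time algorithm that finds a $k$-node-connected spanning subgraph with degrees at most $d(v)+O(k2^k)$.

The exponential term is unavoidable unless P = NP. For every fixed $k\ge4$, it is NP-hard to approximate the least possible maximum degree with additive error below $2^{k-4}$. For edge connectivity in undirected graphs, by contrast, error $O(k)$ is known to be achievable. Both of our results also hold for digraphs, and both extend to undirected element connectivity with requirements at most $k$, where our error is $O(k^22^k)$.

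These additive guarantees do not bound the total cost. When the edges have costs, we find, for any $0<\varepsilon\le1/2$, an undirected $k$-node-connected spanning subgraph with degrees at most $d(v)/(1-\varepsilon)+O(k2^k)$ and cost at most $2/\varepsilon+k-1$ times the optimum.

*Keywords:* Approximation algorithms, Network design, Degree constraints, Node connectivity.

# 1 Introduction and Motivation

A communication network should remain connected when a few of its nodes fail, and no node should have to support too many links. The first goal is a requirement on node connectivity, and the second is a constraint on degrees. Meeting both exactly is NP-hard, since a 2-connected spanning subgraph of maximum degree two is a Hamiltonian cycle. We therefore ask how far the degree constraints must be relaxed to make the problem tractable.

Ravi, Marathe, Ravi, Rosenkrantz and Hunt [20] gave bicriteria approximations for degree-constrained one-connected networks. They treated $k$-node-connected networks only in complete graphs with metric costs, and asked about higher connectivity without that assumption.

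For trees and for edge connectivity, later work showed that a small *additive* relaxation of the degrees suffices [1, 9, 17, 21]. For node connectivity, the best known bounds have the form $2d(v)+O(k^2)$ or $O(d(v))$ [5, 8]. To our knowledge, no guarantee of the form $d(v)+f(k)$ was known for any $k\ge2$, even without costs.

We prove such a guarantee for every $k$. Assuming P ≠ NP, we also determine the best possible $f(k)$ up to a factor $O(k)$, and it turns out to be exponential. The two bounds have a common cause. A separator of fewer than $k$ nodes can contain up to $k-1$ nodes of high degree, and each of them can double the number of edge choices that are tied together. The reduction realizes this doubling, and the analysis of the algorithm shows that little more can happen.

Section 2 defines the problems, Section 3 states the results and Section 4 reviews earlier work. Section 5 gives the algorithm for rooted connectivity. Section 6 treats $k$-connectivity and element connectivity. Section 7 proves the hardness results, and Section 8 lists the questions that remain.

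# 2 Basic Definitions and Problem Formulations

Input graphs and digraphs are simple and have $n$ nodes. Costs are nonnegative. We consider three connectivity specifications.

- A graph is *$k$-connected* if $n>k$ and it stays connected when fewer than $k$ nodes are deleted. A digraph must stay strongly connected.
- A digraph is *$k$-outconnected from $s$* if it has $k$ internally node-disjoint paths from $s$ to each other node.
- In *element connectivity*, an undirected graph has a set of terminals and an integer requirement $r(u,v)\le k$ for each pair of terminals. There must be $r(u,v)$ paths between $u$ and $v$ that share no edge and no nonterminal.

A spanning subgraph is *feasible* if it meets the specification and obeys the given degree bounds. We write $OPT$ for the least cost of a feasible subgraph. In the *minimum-degree problem* no bounds are given, and $\Delta^*$ is the least maximum degree of a spanning subgraph meeting the specification. For digraphs this maximum ranges over in-degrees and out-degrees.

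A *biset* is a pair $X=(X^-,X^+)$ of node sets with $\emptyset\ne X^-\subseteq X^+$. We call $X^-$ its *inner part*, $X^+$ its *outer part* and $X^+\setminus X^-$ its *boundary*. Inclusion, union and intersection are taken componentwise. An arc $uv$ *enters* $X$ if $u\notin X^+$ and $v\in X^-$. A family of bisets is *laminar* if any two members are nested or have disjoint inner parts.

# 3 Summary of Results

## 3.1 Hardness Results

Unless P = NP, the following hold for the minimum-degree problem. The proofs are in Section 7.

1. For every fixed $k\ge4$, no polynomial-time algorithm has additive error less than $2^{k-4}$. This applies to $k$-connected graphs, $k$-connected digraphs and element connectivity.

2. When $k$ is part of the input, no polynomial-time algorithm for these problems has additive error polynomial in $k$ and $\log n$.

3. If arbitrary pairs of nodes may be given node-connectivity requirements, no constant additive error is achievable in polynomial time, even when all requirements are at most six.

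## 3.2 Approximation Algorithms

Put
$$D=(2k+3)\,2^{k+1}.$$
The running times below are polynomial even when $k$ is part of the input.

**Theorem 3.1** *There is a polynomial-time algorithm with the following guarantee. Its input is an integer $k\ge2$, a rational $\varepsilon\in[0,1/2]$, and an undirected graph with edge costs and degree bounds $d(v)$ that has a feasible $k$-connected subgraph. It outputs a $k$-connected spanning subgraph in which every node $v$ has degree at most*
$$\frac{d(v)}{1-\varepsilon}+D+2k^2 .$$
*If $\varepsilon>0$, the cost is at most $(2/\varepsilon+k-1)\,OPT$.*

*The same holds for digraphs, simultaneously for in-degree and out-degree bounds, with cost at most $(2/\varepsilon+k^2)\,OPT$ if $\varepsilon>0$.*

**Theorem 3.2** *There is a polynomial-time algorithm that, given a feasible element-connectivity instance with requirements at most $k$, finds a subgraph meeting all requirements with degrees at most $d(v)+O(k^22^k)$.*

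For the minimum-degree problem, take $\varepsilon=0$ in Theorem 3.1, try every uniform bound, and keep the best output. Its maximum degree is at most $\Delta^*+O(k2^k)$. Unless P = NP, the best additive error for $k\ge4$ therefore lies between $2^{k-4}$ and $O(k2^k)$.

# 4 Related Work

Fürer and Raghavachari [9] approximated minimum-degree spanning and Steiner trees with additive error one. Singh and Lau [21] obtained this error for spanning trees at optimal cost. For undirected edge-connectivity requirements at most $k$, Lau and Singh [17] obtained cost ratio two and additive error $O(k)$. Bansal, Khandekar and Nagarajan [1] treated rooted arc connectivity in digraphs. They obtained cost ratio $1/\varepsilon$ with out-degrees $d(v)/(1-\varepsilon)+O(1)$, and constant additive error without costs.

For node connectivity with metric costs, Chan, Fung, Lau and Yung [3] improved the cost ratio of [20] to a constant. For general graphs, Khandekar, Kortsarz and Nutov [12] obtained constant factors in both cost and degree when $k=2$. The closest work to ours is that of Fukunaga, Nutov and Ravi [8] and of Ene and Vakilian [5]. The former gives degrees $2d(v)+O(k)$ for $k$-outconnectivity and $2d(v)+O(k^2)$ for $k$-connectivity. The latter gives constant cost ratios and degrees $O(d(v))$ for element connectivity and several node-connectivity problems.

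Our degree bounds improve on these when $d(v)$ is large in terms of $k$. The hardness results show that some such condition is needed for an additive guarantee. Without degree bounds, Belgi and Nutov [2] recently obtained a constant cost ratio for $k$-connectivity for all $n$ and $k$.

We use iterative rounding [11] with relaxation of degree constraints [16, 21]. The two rounding thresholds are those of [1]. The biset linear program and its uncrossing are standard [7, 8], and the reduction in Section 6.1 follows [8, 13, 15]. Lemma 5.7 uses the familiar bound on the length of a path in a graph of bounded tree-depth [19]. The new ingredients are the bound on the support of extreme points (Lemma 5.3 and Section 6.2) and the construction in Section 7.1.

# 5 Degree-Constrained Rooted Networks

Let $G=(V,E)$ be a digraph with root $s$, arc costs $c$ and out-degree bounds $d$. In this section we consider bisets with $s\notin X^+$, and we give each the *demand*
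$$p(X)=k-|X^+\setminus X^-|.$$
By Menger's theorem, a subgraph is $k$-outconnected from $s$ exactly when every such biset is entered by at least $p(X)$ of its arcs.

## 5.1 High Level Description

The algorithm keeps a set $J$ of chosen arcs, a set $F$ of undecided arcs, and a set $W$ of nodes whose bounds are still enforced. Write $\delta_F(X)$ for the arcs of $F$ entering $X$, and $\mathrm{out}_F(v)$ for those leaving $v$. Each iteration solves the following program, which we call $LP(J,F,W)$:

$$
\begin{aligned}
\text{minimize}\quad & \textstyle\sum_{e\in F}c_ex_e\\
\text{subject to}\quad & x(\delta_F(X))\ge p(X)-|\delta_J(X)| &&\text{for every biset } X,\\
& x(\mathrm{out}_F(v))\le d(v)-(1-\varepsilon)|\mathrm{out}_J(v)| &&\text{for } v\in W,\\
& 0\le x_e\le1 &&\text{for } e\in F.
\end{aligned}
$$

The biset constraints can be separated by maximum flow computations, so an optimal extreme point can be found in polynomial time. The iteration then decides one arc or releases one node from its bound. We call an arc of $F$ *constrained* if its tail is in $W$, and *free* otherwise.

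## 5.2 The Algorithm and its Performance Guarantee

ALGORITHM-ROOTED:

**Input:** $G,s,c,d,k$ and a rational $\varepsilon\in[0,1/2]$.

**Output:** A subgraph that is $k$-outconnected from $s$.

1. Set $J=\emptyset$, $F=E$ and $W=V$.
2. **While** $F\ne\emptyset$, compute an optimal extreme point $x$ of $LP(J,F,W)$ and apply one of these rules.
   - (a) Delete from $F$ an arc with $x_e=0$.
   - (b) Move from $F$ to $J$ a constrained arc with $x_e\ge1-\varepsilon$, or a free arc with $x_e\ge\varepsilon$.
   - (c) Remove from $W$ a node with $|\mathrm{out}_F(v)|\le D$.
3. Output $J$.

**Theorem 5.1** *Suppose that $LP(\emptyset,E,V)$ is feasible and has value $L$. Then* ALGORITHM-ROOTED *finds, in polynomial time, a $k$-outconnected subgraph with out-degrees at most $d(v)/(1-\varepsilon)+D$. If $\varepsilon>0$, its cost is at most $L/\varepsilon$.*

The theorem follows from the next two statements, since each iteration decreases $|F|+|W|$.

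**Proposition 5.2** *The program stays feasible. If the algorithm terminates, its output has the properties in Theorem 5.1.*

**Proof:** After each rule, the restriction of $x$ to the remaining arcs is feasible for the new program. In particular, $J$ meets all demands when $F$ becomes empty.

While $v\in W$, feasibility gives $(1-\varepsilon)|\mathrm{out}_J(v)|\le d(v)$. After its release, $v$ gains at most $D$ outgoing arcs.

Every arc $e$ moved to $J$ has $x_e\ge\varepsilon$, so the value of the program falls by at least $\varepsilon c_e$. No rule raises this value. Hence $\varepsilon\,c(J)\le L$. □

**Lemma 5.3** *In every iteration, one of the three rules applies.*

We prove the lemma in Sections 5.3 through 5.5. Fix an iteration in which rules (a) and (b) do not apply. Then
$$0<x_e<1-\varepsilon\ \text{ for all } e\in F,\qquad x_e<\varepsilon\ \text{ for all free } e. \tag{1}$$
We will show that there are at most $D|W|$ constrained arcs.

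## 5.3 A Laminar Family and an Auxiliary Digraph

A biset is *tight* if its constraint holds with equality. Let $\chi(X)\in\{0,1\}^F$ be the incidence vector of $\delta_F(X)$. The following lemma is standard, and we include its proof for completeness.

**Lemma 5.4** *There is a laminar family $\mathcal L$ of tight bisets, with linearly independent vectors $\chi(X)$, such that $|F|\le|\mathcal L|+|W|$.*

**Proof:** Say that two bisets *conflict* if their inner parts meet but they are not nested. Let $X$ and $Y$ be tight and in conflict. Every arc enters at least as many of $X,Y$ as of $X\cap Y,X\cup Y$. Also $p(X)+p(Y)=p(X\cap Y)+p(X\cup Y)$. Hence $X\cap Y$ and $X\cup Y$ are tight, and since $x>0$,
$$\chi(X)+\chi(Y)=\chi(X\cap Y)+\chi(X\cup Y).$$

Take a maximal laminar family of tight bisets. Suppose that a tight $X$ conflicts with a member $Y$. By laminarity, any member conflicting with $X\cap Y$ or $X\cup Y$ also conflicts with $X$, while $Y$ conflicts with neither. By induction on the number of conflicts, the family spans the vector of every tight biset.

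Let $\mathcal L$ be a subfamily giving a basis of this span. At the extreme point $x$ the tight constraints have rank $|F|$. By (1), they are all biset or degree constraints. □

Each $X\in\mathcal L$ has $\chi(X)\neq0$, so $p(X)\ge1$. Its boundary therefore has at most $k-1$ nodes.

Add the biset $\top=(V,V)$. Inclusion makes $\mathcal L\cup\{\top\}$ a tree rooted at $\top$, in which siblings have disjoint inner parts. The members of $\mathcal L$ entered by an arc $e=uv$ are consecutive on an upward path of this tree.

We define an auxiliary multidigraph $A$ on $\mathcal L\cup\{\top\}$, with one arc for each $e=uv\in F$. If $e$ enters some member, it *starts* at the lowest such member and *ends* at the parent of the highest. Thus it ends at the lowest biset with $v$ in its inner part and $u$ in its outer part. If $e$ enters no member, it is a loop at $\top$. Degrees in $A$ ignore directions, and a loop counts twice.

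**Lemma 5.5**

1. *The underlying graph of $A$ is connected, and every $X\in\mathcal L$ has degree at least two.*
2. *Let $X\in\mathcal L$ have exactly two incident arcs $e,f$. If one starts at $X$ and the other ends there, then $x_e=x_f$. Otherwise $x_e+x_f=1$.*

**Proof:** Subtract from $\chi(X)$ the vectors of the children of $X$. The result is $+1$ on arcs starting at $X$, $-1$ on arcs ending at $X$, and zero elsewhere. These difference vectors are linearly independent. Their inner products with $x$ are integers, because the bisets are tight.

In a component not containing $\top$, the difference vectors would sum to zero. Degree one is impossible because no $x_e$ is an integer. In part 2, either $x_e-x_f$ or $x_e+x_f$ is an integer, and the claim follows from (1). □

Counting arc ends and using Lemma 5.4 gives
$$\deg(\top)+\sum_{X\in\mathcal L}(\deg(X)-2)=2|F|-2|\mathcal L|\le2|W|. \tag{2}$$

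## 5.4 A Decomposition into Strands

The *trace* of $X$ is $X^+\cap W$. For $X\in\mathcal L$, let $\pi(X)$ be the lowest ancestor with a different trace, or $\top$ if there is none. The map $\pi$ is the parent map of a second tree rooted at $\top$, whose ancestors we call *$\pi$-ancestors*.

The trace grows at the end of a constrained arc, since its tail joins the outer part there. Consequently:

(∗) *Every constrained arc that is not a loop ends at a proper $\pi$-ancestor of its start.*

Call $X\in\mathcal L$ *anchored* if $X^-\cap W\ne\emptyset$. Divide the anchored members into *classes* according to the pair $(X^-\cap W,\,X^+\cap W)$. Each class is a chain, and $\pi$ is constant on it.

A vertex of $A$ is *special* if it is $\top$, has degree at least three, or equals $\pi(X)$ for some anchored $X$. Every other vertex has degree two. Since $A$ is connected, its arcs split into paths, possibly closed, whose ends are special and whose inner vertices are not. We call these paths *strands*. The arcs of a strand need not point the same way.

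**Lemma 5.6** *There are at most $2k|W|$ classes and at most $(2k+3)|W|$ strands.*

**Proof:** The nonempty sets $X^-\cap W$ form a laminar family on $W$, so there are at most $2|W|$ of them. The members sharing one such set form a chain. Their traces are nested, and each adds at most $k-1$ nodes to that set. So there are at most $k$ different traces among them, which proves the first bound.

By (2), the degrees of $\top$ and of the vertices of degree at least three sum to at most $6|W|$. There are at most $2k|W|$ other special vertices, each of degree two. Each strand accounts for two units of this total degree. □

## 5.5 Bounding the Length of a Strand

**Lemma 5.7** *A strand contains at most $2^{k+1}$ constrained arcs.*

**Proof:** Define the *level* of $X\in\mathcal L$ to be $k$ if $X$ is anchored, and $|X^+\cap W|$ otherwise. In the second case the trace lies in the boundary, so the level is at most $k-1$. Levels never decrease towards the root.

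We first observe that a non-special proper $\pi$-ancestor $Y$ of $X$ has a larger level than $X$. Indeed, $Y=\pi(X')$ for some $X'\supseteq X$. Since $Y$ is not special, $X'$ is not anchored, and hence neither is $X$. Either $Y$ is anchored and has level $k$, or its level is the size of a strictly larger trace.

*Case 1: All arcs of the strand are constrained.* Take any subpath $P$ of inner vertices, and let $Y$ be a vertex of $P$ of least depth in the $\pi$-tree. By (∗), adjacent vertices of $P$ are related by $\pi$-ancestry. So $P$ cannot leave the $\pi$-subtree of $Y$ without visiting a proper $\pi$-ancestor of $Y$, which is impossible. By the observation, $Y$ is the unique vertex of largest level on $P$.

Deleting $Y$ leaves at most two subpaths, both with smaller levels. By induction, a subpath with levels at most $j$ has at most $2^{j+1}-1$ vertices. The strand therefore has at most $2^{k+1}-1$ inner vertices and at most $2^{k+1}$ arcs.

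*Case 2: The strand contains a free arc.* Its value $\eta$ is less than $\varepsilon$, so by (1) no arc has value $1-\eta$. Apply Lemma 5.5(2) along the strand, in both directions from this arc. We find that all arcs have value $\eta$ and point the same way. The strand thus moves steadily towards the root.

By (∗) and the observation, each constrained arc other than the last arc of the strand strictly raises the level. There are at most $k+1$ constrained arcs. □

**Proof of Lemma 5.3:** Since $F\ne\emptyset$, there is at least one strand. Lemma 5.6 then gives $W\ne\emptyset$. By Lemmas 5.6 and 5.7, at most $(2k+3)2^{k+1}|W|=D|W|$ arcs of $F$ have their tails in $W$. So rule (c) applies. □

This completes the proof of Theorem 5.1.

# 6 Extensions to Unrooted Networks

## 6.1 Results for $k$-Connected Networks

We first note that a $k$-outconnected digraph can be pruned so that all in-degrees are at most $k$. Delete the arcs entering $s$, and process the other nodes in turn. For a node $v$, choose $k$ internally disjoint paths from $s$ to $v$ and delete all other arcs entering $v$. The chosen paths meet the demand of every biset with $v\in X^-$, and no other biset loses an arc.

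We also use Mader's theorem [18]. Call an edge of a $k$-connected graph *critical* if its deletion destroys $k$-connectivity. The theorem states that every cycle of critical edges contains a node of degree exactly $k$.

**Proof of Theorem 3.1:** Let $G$ be undirected, and choose any set $R$ of $k$ nodes. Replace each edge by two opposite arcs of the same cost. Add a root $s$ with $d(s)=k$ and a zero-cost arc to every node of $R$.

By Menger's theorem, an optimal feasible subgraph gives a solution of the initial linear program of cost $2\,OPT$. Apply Theorem 5.1, prune the result, delete $s$ and forget directions. The resulting graph $H$ has degrees between $k-1$ and $d(v)/(1-\varepsilon)+D+k$. If $\varepsilon>0$, it costs at most $(2/\varepsilon)\,OPT$.

After fewer than $k$ nodes are deleted from $H$, every surviving node is connected to a surviving node of $R$. So $H$ becomes $k$-connected if we make $R$ a clique. Let $Q$ be an inclusion-minimal set of new pairs within $R$ for which $H+Q$ is $k$-connected. Every node on a cycle in $Q$ would have degree at least $k+1$. By Mader's theorem, $Q$ is a forest, so $|Q|\le k-1$.

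For each pair in $Q$, add to $H$ a cheapest system of $k$ internally disjoint paths in $G$ between its nodes. Each system is found by minimum-cost flow, costs at most $OPT$, and adds at most $k$ to any degree. In the resulting graph, no set of fewer than $k$ nodes separates a pair of $Q$. Any separator of that size would therefore separate $H+Q$, so none exists. The additive term in the degrees is at most $D+k+k(k-1)=D+k^2$.

For a digraph, apply Theorem 5.1 and pruning twice, with the same set $R$. The first application is to $G$ with its out-degree bounds, and the second is to the reverse of $G$ with its in-degree bounds. Take the union in the original orientation. Add a cheapest system of $k$ internally disjoint paths for each ordered pair in $R$.

After fewer than $k$ nodes are deleted, each surviving node reaches $R$ and is reached from $R$, and the surviving nodes of $R$ reach one another. The path systems add at most $2k(k-1)$ to each in-degree and out-degree. The additive term is thus at most $D+k+2k(k-1)\le D+2k^2$. For $\varepsilon>0$, the cost is at most $(2/\varepsilon+k(k-1))\,OPT$. □

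## 6.2 Extension to Element Connectivity

Here we use bisets whose boundaries contain no terminal. An edge *covers* $X$ if it joins $X^-$ to $V\setminus X^+$. The demand is
$$p(X)=\max\{r(u,v):u\in X^-,\ v\notin X^+\}-|X^+\setminus X^-|,$$
where an empty maximum is zero.

We use the undirected form of $LP(J,F,W)$ with $\varepsilon=0$. Rule (b) now chooses an edge if $x_e=1$ or if it has no end in $W$. Rule (c) releases a node incident to at most
$$D'=(8k^2+12k+6)\,2^{k+2}$$
edges of $F$.

In place of Lemma 5.4 we use the following uncrossing result [6], also used in [5, 8]. If $x$ satisfies these residual covering constraints and $0<x_e<1$ on $F$, then the vectors of the tight bisets have a basis given by a *strongly laminar* family of tight bisets. This means that any two members $X,Y$ are nested or satisfy $X^-\cap Y^+=X^+\cap Y^-=\emptyset$.

**Proof of Theorem 3.2:** As before, it suffices to show that some rule applies. Assume that $0<x_e<1$ for all $e\in F$ and that every edge of $F$ has an end in $W$. Take a strongly laminar basis $\mathcal L$, so that $|F|\le|\mathcal L|+|W|$. Let $\mathcal L_1$ consist of its anchored members and $\mathcal L_0$ of the others.

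Direct each edge away from an end in $W$. An edge covers a member of $\mathcal L_0$ exactly when the resulting arc enters it. Build $A$ from $\mathcal L_0$ alone. Lemma 5.5 and Case 1 of Lemma 5.7 apply unchanged, and the special vertices are $\top$ and those of degree at least three. It remains to count the strands.

As in Lemma 5.6, $\mathcal L_1$ has at most $2k|W|$ classes. Let $X\subset Y$ be consecutive members of a class. Every anchored proper descendant of $Y$ is contained in $X$, since its inner part meets $Y^-\cap W=X^-\cap W$.

Say that an edge *changes* at this pair if it covers exactly one of $X,Y$. At least two edges change, because $\chi(X)-\chi(Y)$ is nonzero and has an integer inner product with $x$. The nodes of $W$ occupy the same positions in $X$ and $Y$. Hence a changing edge is $uv$ with $u\in W$ and $v\notin W$, and one of the following holds:

- (i) $u\in X^-$ and $v\in Y^+\setminus X^+$.
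- (ii) $u\notin Y^+$ and $v\in Y^-\setminus X^-$.

*An edge changes at only one pair.* In case (i), $Y$ is the smallest member with $u$ in its inner part and $v$ in its outer part. In case (ii), $Y$ is the smallest anchored member with $v$ in its inner part. So each case occurs at most once. Suppose that (i) occurs at $X\subset Y$ and (ii) at $X'\subset Y'$. Since $v\in Y^+\cap Y'^-$, the bisets $Y$ and $Y'$ are nested. The position of $u$ forces $Y'\subsetneq Y$. Then $Y'\subseteq X$, contradicting $v\notin X^+$.

Let $F_1$ be the set of changing edges. We have shown that $2|\mathcal L_1|\le|F_1|+4k|W|$. The count used in (2) now gives
$$\bigl(\deg(\top)-|F_1|\bigr)+\sum_{X\in\mathcal L_0}(\deg(X)-2)\le(4k+2)|W|. \tag{3}$$

*Every edge of $F_1$ is incident with $\top$ in $A$.* Otherwise it ends at some $Z\in\mathcal L_0$, with $v\in Z^-$ and $u\in Z^+$. An unanchored biset cannot contain an anchored one. So strong laminarity gives $Z\subseteq X$ in case (i) and $Z\subseteq Y$ in case (ii). These contradict $v\notin X^+$ and $u\notin Y^+$, respectively.

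Mark one incidence at $\top$ for each edge of $F_1$. By (3), at most $3(4k+2)|W|$ strands have an unmarked end.

A strand with both ends marked has two distinct end arcs, both pointing into $\top$. They point in opposite directions along the strand, so by Lemma 5.5(2) their values sum to one. One of them is therefore an edge of $F_1$ of value at least $1/2$.

Each edge of $F_1$ covers the smallest or the largest member of a class. A tight biset is covered by at most $2k$ edges of value at least $1/2$. So at most $8k^2|W|$ strands have both ends marked.

It follows that $|F|\le(8k^2+12k+6)2^{k+1}|W|=D'|W|/2$. Some node of $W$ is thus incident to at most $D'$ edges of $F$, and rule (c) applies. □

# 7 Hardness Results

## 7.1 Hardness Results for $k$-Connected Networks

**Theorem 7.1** *Fix $k\ge4$. Given a $k$-connected undirected graph and an integer $B$, it is NP-hard to distinguish $\Delta^*\le B$ from $\Delta^*\ge B+2^{k-4}$. The same holds for $k$-connected digraphs and for element connectivity with all requirements equal to $k$.*

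**Proof:** We reduce from the following load-balancing problem. Machines have integer capacities. Each job has size one or two and must be assigned to one of two specified machines. The question is whether some assignment respects all capacities.

This problem is NP-hard by a known reduction [4] from satisfiability with each literal in at most two clauses [22]. Each literal is a machine of capacity two, and each clause $C$ is a machine of capacity $|C|-1$. Each variable is a job of size two that goes to one of its two literals, which is thereby declared false. Each occurrence of a literal in a clause is a job of size one that goes to the literal or to the clause.

Put $h=k-3$ and $\gamma=2^{h-1}=2^{k-4}$. Take $k^2\gamma$ disjoint copies of the load-balancing instance, and let $M$ be the total number of jobs.

*The construction.* There is one *hub* node for each machine. There are further hubs $g_0,\dots,g_h$, shared by all copies.

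For each job, with machines $a$ and $a'$, take a complete binary tree of height $h$. It has $2\gamma$ leaves. If the job has size $z$, declare $z\gamma$ of the leaves *loaded*. For a tree vertex $t$ of depth $j$, put
$$H_t=\{a,a',g_{j+1},\dots,g_h\},\qquad |H_t|=k-1-j.$$
Create the following nodes and edges for $t$.

1. Create a clique $K_t$ on $2k^2$ nodes. If $j\ge1$, join it to its parent's clique by $j$ disjoint edges.

2. For each hub in $H_t$, create a *plug*: a node adjacent to that hub and to $k-1$ nodes of $K_t$.

3. If $t$ is a leaf, create a left and a right *switch* node. The left switch has a *control edge* to $g_i$, where $i$ is the least depth of a tree vertex whose leftmost leaf is $t$. The control edge of the right switch is defined in the same way, using rightmost leaves.

4. If the leaf $t$ is not loaded, join each switch to $k$ nodes of $K_t$. If it is loaded, join each switch to $k-1$ nodes of $K_t$, and add *load edges* from the left switch to $a$ and from the right switch to $a'$.

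Give each hub an *allowance*. It is $\gamma$ times the capacity for a machine, $M$ for $g_0$, and $2^{i-1}M$ for $g_i$ with $i\ge1$.

Finally, add a *backbone*, the $k$-th power of a long cycle, which is $k$-connected. Give every hub at least $k$ further plugs, each adjacent to that hub and to $k-1$ backbone nodes. Choose their numbers so that at every hub,
$$\text{number of plugs}+\text{allowance}=B,$$
for a common integer $B\ge2k^2$.

The cliques and the backbone are large enough to give each of their nodes at most one outside neighbor, and we attach edges in this way. Every node other than a hub then has degree at most $B$. The construction has size polynomial in $2^k$ and the size of the instance.

Each tree vertex $t$ has two *outer edges*: the left control edge of its leftmost leaf and the right control edge of its rightmost leaf. If $t$ has depth $j$, a control edge in its subtree goes to one of $g_0,\dots,g_j$ exactly when it is an outer edge of $t$. In particular, each tree has one left control edge at $g_0$ and $2^{i-1}$ at $g_i$ for $i\ge1$. The same counts hold for right control edges.

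*From an assignment to a subgraph.* Keep all edges other than control and load edges. For a job assigned to $a'$, also keep its left control edges and right load edges. For a job assigned to $a$, keep its right control edges and left load edges. If the assignment respects the capacities, all degrees are at most $B$.

We show that this subgraph is $k$-connected for any assignment. Delete a set $S$ of fewer than $k$ nodes. The rest of the backbone is connected. Call a surviving node *good* if it is connected to the backbone, and *bad* otherwise. Every surviving hub is good, because of its $k$ backbone plugs. The survivors of a clique are all good or all bad.

Suppose that some clique is bad, and choose a bad $K_t$ of least depth $j$. By symmetry, assume that the left control edges of its tree were kept. There are $j$ edges from $K_t$ to its parent's clique, which is good if it exists. There are $k-1-j$ paths from $K_t$ through plugs to $H_t$.

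For one more path, descend from $t$ through left children. If we meet a good clique, take an edge joining the first such clique to its bad parent. Otherwise we reach a leaf with a bad clique. In that case take the path through its left switch to a hub $g_i$. Here $i\le j$, so $g_i\notin H_t$.

These $k$ paths are node-disjoint, and each joins a bad clique to a good clique or a hub. Each must meet $S$, a contradiction. So all cliques are good. Every plug and switch has at least $k$ neighbors among the clique, backbone and hub nodes, so the surviving plugs and switches are good as well.

*From a subgraph to an assignment.* Let $N$ be a $k$-connected spanning subgraph with maximum degree less than $B+\gamma$. Plugs have degree exactly $k$ in the input, so all their edges belong to $N$. At each hub, the number of control or load edges in $N$ is therefore less than the allowance plus $\gamma$.

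For a tree vertex $t$ of depth $j$, consider the cliques, plugs and switches of its subtree. Apart from the two outer edges, every edge leaving this node set goes to $H_t$ or to one of $j$ nodes in the parent's clique. These are only $k-1$ nodes. Hence $N$ contains at least one outer edge of $t$.

Over all trees there are $2^jM$ vertices of depth $j$. Their outer edges are distinct, and they are exactly the control edges at $g_0,\dots,g_j$. The allowances of these hubs also sum to $2^jM$. So fewer than $(j+1)\gamma$ vertices of depth $j$ have both outer edges in $N$.

Summed over all depths, this is fewer than $k^2\gamma$ vertices. In some copy of the instance, therefore, every tree vertex has exactly one outer edge in $N$.

In that copy, suppose that $t$ uses its left outer edge. Its left child uses the same edge. Its right child lacks its right outer edge, which is also that of $t$, and so must use its left one. The symmetric statement holds for right edges. The choice at the root thus propagates to every leaf.

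If a root uses its left edge, no right control edge of that tree is in $N$. To reach degree $k$, every loaded right switch must use its load edge to $a'$. Assign this job to $a'$, and assign it to $a$ in the opposite case. A machine receiving total size $z$ then has at least $z\gamma$ load edges in $N$. This number is less than $\gamma(\text{capacity}+1)$, so the assignment respects all capacities.

*The other versions.* For digraphs, replace every edge by two opposite arcs. The first direction is unchanged. In the second, apply the same argument to the arcs directed away from the hubs.

For element connectivity, let the hubs be the nonterminals. A $k$-connected subgraph meets all requirements. In the second direction, the separator for $t$ consists of the hubs $H_t$ and the $j$ edges to its parent's clique. □

**Corollary 7.2** *Unless* P = NP*, there is a constant $\delta>0$ such that none of these three problems has a polynomial-time algorithm with additive error $n^\delta$, even when $k=O(\log n)$.*

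**Proof:** For a load-balancing instance of size $m$, take $k=\lceil\log_2m\rceil+4$. The graph has $m^{O(1)}$ nodes, and the gap is at least $m$. □

## 7.2 Hardness Results for General Requirements

Theorem 3.2 does not extend to arbitrary requirements for internally node-disjoint paths. The proof uses the padding idea of [14].

**Proposition 7.3** *Unless* P = NP*, the minimum-degree problem with pairwise node-connectivity requirements at most six has no polynomial-time algorithm with constant additive error.*

**Proof:** We reduce from vertex cover in cubic graphs, which is NP-hard [10]. Given a cubic graph with $m$ edges, create a node $s$, a node $a_v$ for each vertex $v$, and nodes $t_e,q_e$ for each edge $e$. Add the edges $sa_v$, $sq_e$ and $q_et_e$. Join $t_e$ to $a_v$ for both ends $v$ of $e$, and to $t_f$ for the four edges $f$ adjacent to $e$. Require two paths between $s$ and each $q_e$, and six between $s$ and each $t_e$.

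All edges $sq_e$ are forced. For $e=uv$, deleting $q_e$ and the four nodes $t_f$ shows that $sa_u$ or $sa_v$ is needed. Conversely, one of them suffices if all edges not of the form $sa_w$ are kept.

Nodes other than $s$ have degree at most seven. Hence $\Delta^*$ equals $m$ plus the size of a minimum vertex cover. Taking disjoint copies of the cubic graph makes the gap exceed any given constant. □

# 8 Concluding Remarks

Assuming P ≠ NP, we have determined the best additive error for minimum-degree $k$-connected subgraphs up to a factor $O(k)$. It remains open whether error $O(2^k)$ is achievable, and what the exact error is for $k=2$.

The additive guarantee is compatible with the bottleneck objective of [20]. Run the algorithm on the edges below each cost threshold, and keep the output for the smallest threshold at which it succeeds. This gives degrees $d(v)+O(k2^k)$ and a bottleneck cost no larger than that of any feasible subgraph.

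For total cost, our guarantee loses the factor $1/(1-\varepsilon)$ in the degrees. We have not obtained a purely additive degree bound together with a cost ratio depending only on $k$. We leave this open for undirected graphs, even for $k=2$.
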